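# The round complexity of differentially private M-estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy gradient descent and noisy Newton methods see the data only through a sequence of sums perturbed by Gaussian noise. We determine how long this sequence must be when the summands are arbitrary and the sample may be reused. Firstly, for correctly specified Huber regression with $p$ covariates and $n\ge p^{3/2+\varepsilon}$ records, we find the number of rounds needed for the parametric rate, up to an additive constant. It is $\log_2p+O(1)$ for fixed $p$ and $\log_2\log n+O(1)$ when $p$ is a power of $n$, so the quadratic convergence of Newton's method cannot be improved. Secondly, for correctly specified logistic regression with $p$ a power of $n$, order $\log\log n$ rounds are again necessary, but quadratic convergence is not optimal. If the parameter is bounded in $\ell_1$ and $p^{m/2+\varepsilon}\le n\le p^{(m+1)/2-\varepsilon}$ for an integer $m\ge3$, the optimal order of convergence is exactly $2m-1$. It is attained by a method based on Padé approximation, whose simplest version converges cubically using one vector and one matrix per step. Our lower bounds also hold for confidence regions and for fully interactive local privacy.

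## 1 Introduction

The standard way to fit a model under differential privacy is to run an optimization algorithm and add noise to every sum over individuals that it requests. Avella-Medina, Bradshaw and Loh (2023) developed this approach into a method of inference for M-estimators. They showed that order $\log n$ noisy gradient steps, or order $\log\log n$ noisy Newton steps, recover the asymptotic distribution of the non-private estimator. The number of steps is central to their theory, because it must be scheduled in advance and each step uses privacy budget. With distributed data, each step is also a round of communication with every participant.

In this paper, we ask whether these steps are necessary. Privacy does not force the analyst to request gradients or Hessians. One noisy sum can contain losses at many parameter values, higher moments, or functions unrelated to the loss. Lower bounds from optimization therefore do not apply, and it is conceivable that two or three well-designed rounds always suffice. We resolve the question for the two running examples of Avella-Medina et al.

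(a) *Huber regression:* For all $n\ge p^{3/2+\varepsilon}$, the optimal number of rounds is
$$\log_2\min\Big\{p,\ \frac{\log n}{\log(2a)}\Big\}+O(1),\qquad a=\frac{\log n}{\log p}.$$
Noisy Newton's method attains it after $O(1)$ rounds of initialization. The lower bound holds in a well-conditioned, correctly specified model with a known design distribution.

(b) *Logistic regression:* When $p$ is a power of $n$, every polynomial rate of convergence requires order $\log\log n$ rounds. The best order of convergence now increases in steps with the sample size. We determine it exactly on the $\ell_1$ ball, and place it between consecutive odd integers on the Euclidean ball.

(c) *A faster algorithm:* The upper bounds in (b) come from a noisy Padé–Newton method. It obtains order $2m-1$ from moments of degree at most $m$, where Taylor expansion of the loss gives order $m$.

### 1.1 Related literature

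Doubly logarithmic lower bounds are classical for algorithms that query derivatives (Nemirovski and Yudin, 1983; Arjevani, Shamir and Shiff, 2019). Smith, Thakurta and Upadhyay (2017) and Duchi, Ruan and Yun (2018) study rounds of local queries to the objective. Menart and Nikolov (2025) study private gradient oracles. All of these results restrict what may be computed from a record. Ganesh et al. (2023) give further private second-order algorithms.

For unrestricted locally private protocols, Kasiviswanathan et al. (2011) and Joseph, Mao and Roth (2020) show that additional rounds help on specially constructed problems. Dagan and Feldman (2020) prove a one-round lower bound for linear models with convex losses, and leave several rounds open. In the other direction, two stages suffice for locally private efficiency in fixed parametric models (Steinberger, 2024). We know of no earlier multi-round lower bound for unrestricted queries in either of our two models.

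We borrow several ideas. Hiding one secret behind another is the principle of the masked parity problem of Kasiviswanathan et al. Hiding a direction by matching moments follows Diakonikolas, Kane and Stewart (2017) and Dagan and Feldman. Replacing records one at a time follows Cheu and Ullman (2021). Polynomial approximation of a loss for private learning appears in Zheng, Mou and Wang (2017). Abbe et al. (2021) reduce gradient methods to statistical queries when the precision is coarser than the sampling error. Privacy noise is far smaller than sampling error, so we prove the comparison that we need directly.

### 1.2 Outline

Section 2 defines the algorithms and models. Sections 3 and 4 treat Huber and logistic regression. Section 5 states the principle behind the lower bounds and its consequences for inference. Section 6 discusses what remains open. Proofs are in the appendices.

## 2 Background

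### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm. For a tensor, it denotes the supremum of the associated multilinear form over unit vectors. We put $Pf=\int f\,dP$ and $\sigma(t)=1/(1+e^{-t})$, and write TV for total variation distance.

Throughout, $2\le p\le n$ and $a=\log n/\log p$. The numbers $\mu>0$, $\varepsilon\in(0,1)$, $b\ge16$ and $m$ are fixed, and positive constants $c,C$ may depend on them. All statements are for sufficiently large $n$. Terms $O(1)$, $o(1)$ and $o_p(\cdot)$ are uniform in the dimension, the algorithm and the distribution.

### 2.2 Noisy-sum algorithms

Let $U_1,\dots,U_n$ be i.i.d. records in a space $\mathcal U$.

**Definition 1.** A *$K$-round noisy-sum algorithm* first draws a seed independent of the data. In round $k\le K$, it uses the seed and $S_1,\dots,S_{k-1}$ to choose a measurable map $\varphi_k:\mathcal U\to\mathbb R^{D_k}$, and observes
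$$S_k=\sum_{i=1}^n\varphi_k(U_i)+Z_k,$$
where the $Z_k$ are independent standard Gaussian vectors. The maps must always satisfy
$$\sum_{k\le K}\sup_{u,u'}\|\varphi_k(u)-\varphi_k(u')\|^2\le\mu^2.$$
The output is any function of the seed and $S_1,\dots,S_K$.

Such an algorithm is $\mu$-Gaussian differentially private (Dong, Roth and Su, 2022; Smith and Thakurta, 2022). Neither $D_k$ nor the computation is restricted. The class contains the algorithms of Avella-Medina et al., with any loss, weights, clipping or preconditioning. It also contains their private line search and sandwich estimator.

### 2.3 M-estimators for regression

A record is $U=(x,y)$ with $x\in\mathbb R^p$. The parameter $\theta_0$ lies in a set $\Theta$, which is either the $\ell_1$ unit ball $\Theta_1$ or the Euclidean unit ball $\Theta_2$.

**Condition 1.** For all unit vectors $u$ and all $r\ge1$, we have $\mathbb E(u^\top x)^2\ge1/b$ and $(\mathbb E|u^\top x|^r)^{1/r}\le b\sqrt r$.

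Let $\psi(t)=\max\{-1,\min\{1,t\}\}$ be Huber's score function.

**Condition 2** (Huber model). We have $y=x^\top\theta_0+e$, with $\theta_0\in\Theta_2$ and $\mathbb E[\psi(e)\mid x]=0$. The conditional density of $e$ is at most $b$, and is at least $1/b$ on $[-1,1]$.

**Condition 3** (logistic model). We have $y\in\{\pm1\}$ and $\mathbb P(y\mid x)=\sigma(yx^\top\theta_0)$, with $\theta_0\in\Theta$.

Let $\mathcal H$ be the class given by Conditions 1 and 2. Let $\mathcal G_j$ be the class given by Conditions 1 and 3 with $\Theta=\Theta_j$. The respective losses are $\rho(y,t)=\int_0^{y-t}\psi$ and $\rho(y,t)=\log(1+e^{-yt})$. We write $\rho'_\theta,\rho''_\theta$ for their $t$-derivatives at $t=x^\top\theta$, which are bounded by one. Let $\mathcal L$ and $\mathcal L_n$ be the population and sample means of $\rho(y,x^\top\theta)-\rho(y,0)$.

**Definition 2.** The *round complexity* $K^*$ of a class is the least $K$ for which some $K$-round noisy-sum algorithm achieves $\|\hat\theta-\theta_0\|\le C_*\sqrt{p/n}$ with probability at least $2/3$ throughout the class. Here $C_*$ is a sufficiently large constant.

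Our algorithms will satisfy the usual first-order expansion of the non-private M-estimator,
$$\hat\theta-\theta_0=-\nabla^2\mathcal L(\theta_0)^{-1}\nabla\mathcal L_n(\theta_0)+o_p\big(\sqrt{p/n}\big).\tag{1}$$
This implies the requirement of Definition 2, since $\mathbb E\|\nabla\mathcal L_n(\theta_0)\|^2\le Cp/n$ and $\nabla^2\mathcal L(\theta_0)\succeq cI$ (Lemma 5).

## 3 Huber regression via noisy Newton's method

### 3.1 Convergence analysis

Let $B=C\sqrt{p+\log n}$ with $C$ large. For a weight $w:\mathcal U\to[-1,1]$, define the noisy moment
$$\widetilde M_j(w)=\frac1n\sum_{i=1}^nw(U_i)\mathbb 1\{\|x_i\|\le B\}\,x_i^{\otimes j}+\frac{2B^j\sqrt{\log n}}{\mu n}Z,$$
where $Z$ is an array of independent standard normals. Each release uses $\mu^2/\log n$ of the budget, and several releases may be stacked in one round. Our algorithms make fewer than $\log n$ releases, so they satisfy Definition 1. The noisy Newton step is
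$$\theta^+=\theta-\widetilde M_2(\rho''_\theta)^{-1}\widetilde M_1(\rho'_\theta).\tag{2}$$
In all our algorithms, every iterate except the last is projected onto $\Theta$. Its coordinates are then rounded toward zero to multiples of $n^{-2}$.

**Theorem 1.** *Suppose $n\ge p^{3/2+\varepsilon}$. After $O(1)$ rounds of initialization, $\log_2\min\{p,\log n/\log(2a)\}+O(1)$ steps (2) give an estimator satisfying (1) on $\mathcal H$.*

When $a$ is bounded, the initialization is noisy gradient descent and the algorithm runs in polynomial time.

### 3.2 A matching lower bound

**Theorem 2.** *Let $J$ be the least integer with $\binom{p+J}{J}\ge n^3$, and let $K\le\log n$. For every $K$-round noisy-sum algorithm there is a distribution in $\mathcal H$, with $x$ uniform on $[-1,1]^p$, under which*
$$\|\hat\theta-\theta_0\|\ge(CJ)^{-2^{K+2}}$$
*with probability $1-o(1)$.*

**Corollary 1.** *If $n\ge p^{3/2+\varepsilon}$, then*
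$$K^*(\mathcal H)=\log_2\min\Big\{p,\ \frac{\log n}{\log(2a)}\Big\}+O(1).$$

**Remark 1.** For fixed $p$, Theorem 2 shows that a one-round pilot estimator cannot converge faster than $n^{-24/p}$. Hence the usual scheme of a pilot followed by a one-step correction fails for large $p$, however large the sample.

## 4 Logistic regression via a noisy Padé–Newton method

### 4.1 The algorithm and its convergence

At a current iterate $\theta$, the true odds differ from the fitted odds by the factor $e^s$, where $s=x^\top(\theta_0-\theta)$. A binary response lets us approximate this factor by a ratio of two polynomials, one for each label, while keeping the estimating equation polynomial. The numerator of the diagonal Padé approximant of $e^s$ is
$$\pi_m(s)=\sum_{j=0}^{m-1}\frac{(m-1)!\,(2m-2-j)!}{(2m-2)!\,j!\,(m-1-j)!}\,s^j,\qquad m\ge2.$$
It satisfies
$$\pi_m'(0)=\tfrac12,\qquad e^s\pi_m(-s)-\pi_m(s)=O(|s|^{2m-1})\quad\text{as }s\to0.\tag{3}$$
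Write $\Pi_m(s)=\int_0^s\pi_m=\sum_{j=1}^m\alpha_js^j$ and $w_{\theta,j}=(-y)^j\sigma(-yx^\top\theta)$. For a small constant $r_0$, the *noisy Padé–Newton step* is
$$\theta^+=\theta+\operatorname*{argmin}_{\|\delta\|\le r_0,\ \theta+\delta\in\Theta}\ \sum_{j=1}^m\alpha_j\big\langle\widetilde M_j(w_{\theta,j}),\delta^{\otimes j}\big\rangle.\tag{4}$$

**Theorem 3.** *Let $m\ge2$ and $n\ge p^{3/2+\varepsilon}$. Consider either $\mathcal G_1$ with $n\ge p^{m/2+\varepsilon}$, or $\mathcal G_2$ with $n\ge p^{(m+1)/2+\varepsilon}$. Take $O(1)$ noisy gradient steps, then $\lceil\log\log n/\log(2m-1)\rceil$ steps (4), and then $O(1)$ steps (2). The resulting estimator satisfies (1).*

**Remark 2.** For $m=2$, apart from noise, truncation and constraints, (4) reads
$$\theta^+=\theta-\Big(\frac1{2n}\sum_{i}\sigma(-y_ix_i^\top\theta)\,x_ix_i^\top\Big)^{-1}\nabla\mathcal L_n(\theta).$$
Thus replacing the variance weights in the Hessian by half the absolute residuals raises the order of convergence from two to three. This step resembles the weighted least squares update of Gentle AdaBoost (Friedman, Hastie and Tibshirani, 2000), with bounded weights. The gain relies on correct specification.

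### 4.2 A matching lower bound

**Theorem 4.** *Let $m\ge2$, $n\le p^{(m+1)/2-\varepsilon}$ and $K\le\log n$. For every $K$-round noisy-sum algorithm there is a distribution in $\mathcal G_1$ under which*
$$\|\hat\theta-\theta_0\|\ge\exp\{-C(2m-1)^K\}$$
*with probability $1-o(1)$. Its design has density between $1/2$ and $3/2$ relative to the uniform law on $\{\pm1\}^p$.*

Since $\mathcal G_1\subseteq\mathcal G_2$, Theorems 3 and 4 give the following.

**Corollary 2.** *Let $m\ge3$ and $p^{m/2+\varepsilon}\le n\le p^{(m+1)/2-\varepsilon}$. Then*
$$K^*(\mathcal G_1)=\frac{\log\log n}{\log(2m-1)}+O(1),\qquad K^*(\mathcal G_1)\le K^*(\mathcal G_2)\le\frac{\log\log n}{\log(2m-3)}+O(1).$$

## 5 Lower bounds via hidden increments

Both lower bounds add a sequence of increments to the parameter. Each increment leaves the data apparently unchanged to an analyst who has not yet found the preceding one. The next proposition shows that at most one increment can then be found per round.

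It also covers *$K$-round local protocols*. In each round, all individuals simultaneously post randomized messages from a countable alphabet. A message may depend on its author's record, a public seed and all messages of earlier rounds. The whole transcript must be $\varepsilon_0$-differentially private for a fixed $\varepsilon_0$.

**Proposition 1.** *Let $K\le\log n$, and let $v_1,\dots,v_{K+1}$ be finitely valued random variables. For $0\le k\le K+1$, let $P_k$ be a distribution determined by $v_1,\dots,v_k$. Suppose that for $1\le k\le K$ and every fixed $f:\mathcal U\to[0,1]$,*
$$\mathbb E\big[\,|P_{k+1}f-P_kf|\ \big|\ v_1,\dots,v_{k-1}\big]\le n^{-1-\varepsilon}.\tag{5}$$
*For every $K$-round noisy-sum algorithm or local protocol, the laws of the output under $P_{K+1}$ and $P_K$ have expected total variation distance $o(1)$.*

*Suppose also that, given $v_1,\dots,v_K$, the parameter $\theta_0$ of $P_{K+1}$ is uniform on a $2r$-separated set whose size tends to infinity. Under $P_{K+1}$, and averaging over the $v_k$, the probability that the algorithm outputs a point at distance less than $r$ from $\theta_0$ is $o(1)$. So is the probability that it outputs a set of diameter less than $2r$ containing $\theta_0$.*

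The proofs of Theorems 2 and 4 verify these hypotheses, and so they also give the following.

**Corollary 3.** *Theorems 2 and 4 hold for $K$-round local protocols. In either privacy model, consider a $K$-round confidence region with coverage $1-\alpha$ throughout the class. Under some distribution in the class, its diameter is at least the stated lower bound with probability at least $1-\alpha-o(1)$.*

## 6 Discussion

The doubly logarithmic iteration count of noisy Newton's method is a property of the estimation problem when the dimension is a power of the sample size. For Huber regression, even the base of the logarithm is optimal. For logistic regression, the base is determined by the highest moments that the privacy budget can afford.

We have not determined the exact order for logistic regression on the Euclidean ball, or at the thresholds $n=p^{m/2+o(1)}$. We have also held the norm of $\theta_0$ and the condition number fixed. Allowing them to grow would bring in the damped phase of Newton's method. Finally, our lower bounds do not restrict a curator who optimizes on the raw data and privatizes only the answer.

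## Appendix A: Probability inequalities

**Lemma 1** (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1). *Let $j\ge2$, and let $\xi_1,\dots,\xi_n$ be i.i.d. with $(\mathbb E|\xi_1|^r)^{1/r}\le\kappa r^{j/2}$ for all $r\ge1$. With probability at least $1-2e^{-t}$,*
$$\Big|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big|\le C_j\kappa\Big(\sqrt{t/n}+t^{j/2}/n\Big).$$

**Lemma 2** (reverse hypercontractivity; Borell, 1982). *Let $G,\widetilde G$ be jointly Gaussian standard vectors with cross-covariance $\pm\gamma I$, where $0<\gamma<1$. For measurable $f,h\ge0$ and $q=1-\gamma$,*
$$\mathbb E[f(G)h(\widetilde G)]\ge(\mathbb Ef(G)^q)^{1/q}(\mathbb Eh(G)^q)^{1/q}.$$

The negative sign follows from the positive one by reflecting $h$.

## Appendix B: Proof of Proposition 1

### B.1 Main argument

Set $\gamma=\varepsilon/12$. For a noisy-sum algorithm, introduce a second noisy copy of each sum,
$$S_k'=\sum_i\varphi_k(U_i)+\sqrt\gamma\,G_k,$$
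with independent standard Gaussian $G_k$. The algorithm never sees these copies. Let $T_k$ consist of the seed and $(S_j,S_j')_{j\le k}$. For a local protocol, let $T_k$ consist of the seed and the first $k$ rounds of messages. Write $T_k^P$ for the law of $T_k$ under $P$.

Let $\Delta_k=\mathbb E\,\mathrm{TV}(T_k^{P_{k+1}},T_k^{P_k})$, so that $\Delta_0=0$. Apply Lemma 3 below with $P=P_{k+1}$, $Q=P_k$ and $t=n^{-1-\varepsilon/2}$. In the first term of its bound, we may generate $T_{k-1}$ under $P_{k-1}$ in place of $P_k$, at an expected cost of $\Delta_{k-1}$.

After this change, the function $f$ of Lemma 3 is independent of $(v_k,v_{k+1})$ given $v_1,\dots,v_{k-1}$. Thus (5) gives $\mathbb Es\le n^{-1-\varepsilon}$. Since $(1+\varepsilon/2)(1-2\gamma)\ge1+\varepsilon/4$, Markov's inequality yields
$$\Delta_k\le\Delta_{k-1}+n^{-\varepsilon/2}+n^{-\varepsilon/4+o(1)}+2/n.$$
Hence $\Delta_K=o(1)$.

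Under $P_K$, the output is independent of $v_{K+1}$ given $v_1,\dots,v_K$. An open ball of radius $r$, or a set of diameter less than $2r$, contains at most one candidate for $\theta_0$. This proves the remaining claims. ∎

### B.2 Supporting lemma

**Lemma 3.** *For each $k$ there is a random function $f:\mathcal U\to[0,1]$, constructed from $T_{k-1}$ and independent randomness, with the following property. For any distributions $P,Q$, put $s=\mathbb E[\,|Pf-Qf|\mid T_{k-1}]$. Then, for $0<t\le1$,*
$$\mathrm{TV}(T_k^P,T_k^Q)\le\mathbb P_Q(s>t)+n^{1+o(1)}t^{1-2\gamma}+2/n.$$

*Proof for noisy sums.* Subtracting $\varphi_j(u_0)$ for a fixed record $u_0$, we may assume $\sum_j\sup_u\|\varphi_j(u)\|^2\le\mu^2$. Put
$$\kappa=(1+1/\gamma)\mu^2,\qquad L=\exp\big(\kappa/2+2\sqrt{\kappa\log n}\big)=n^{o(1)}.$$
For $w=(w_1,\dots,w_k)$, define
$$\ell_w(u)=\exp\sum_{j\le k}\Big\{\langle w_j,\varphi_j(u)\rangle-\frac{1+1/\gamma}{2}\|\varphi_j(u)\|^2\Big\},\qquad f_w=\min\{\ell_w/L,1\}.$$
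With fresh standard Gaussian vectors $G_j'$, let $f=f_W$, where
$$W_j=S_j-S_j'+\sqrt{1/\gamma-\gamma}\;G_j'\quad(j<k),\qquad W_k=\sqrt{1+1/\gamma}\;G_k'.$$
The maps $\varphi_1,\dots,\varphi_k$ are determined by $T_{k-1}$, so $f$ has the required form.

*Replacing one record.* Let $\nu_i$ be the law of $T_k$ when the first $i$ records follow $P$ and the others follow $Q$. With $E=\{s\le t\}$,
$$\mathrm{TV}(\nu_n,\nu_0)\le\nu_0(E^c)+\sum_{i=1}^n|\nu_i-\nu_{i-1}|(E).\tag{6}$$
Fix $i$, and keep the laws of the other records as in $\nu_i$. Consider the reference experiment in which record $i$ is omitted from every sum. All expectations below refer to this experiment.

Given the other records, the likelihood ratio of $T_k$ for inserting $U_i=u$ is $\ell_V(u)$, where $V_j=Z_j+G_j/\sqrt\gamma$. Therefore
$$|\nu_i-\nu_{i-1}|(E)\le\mathbb E\big[\mathbb 1_E\,|(P-Q)\ell_V|\big].$$
Conditioning round by round gives $\mathbb E\ell_V(u)^{1+r}\le e^{r(r+1)\kappa/2}$ for $r>0$. Taking $r=2\sqrt{\log n/\kappa}$, we get
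$$\mathbb E(\ell_V(u)-L)_+\le L^{-r}\,\mathbb E\ell_V(u)^{1+r}\le n^{-2}.$$
It follows that
$$|\nu_i-\nu_{i-1}|(E)\le L\,\mathbb E\big[\mathbb 1_E\,|(P-Q)f_V|\big]+2n^{-2}.\tag{7}$$

*Comparing $V$ with $W$.* Condition on the seed, the other records and $Z_1,\dots,Z_{k-1}$. This fixes $\varphi_1,\dots,\varphi_k$, because the algorithm does not see the copies $S'_j$. The vector $G=(G_j)_{j<k}$ remains standard Gaussian.

Let $h(g)\in[0,1]$ be the mean of $|(P-Q)f_w|$ when $w_j=Z_j+g_j/\sqrt\gamma$ for $j<k$ and $w_k\sim N(0,(1+1/\gamma)I)$. For $j<k$, we have
$$W_j=Z_j+\widetilde G_j/\sqrt\gamma,\qquad\widetilde G_j=-\gamma G_j+\sqrt{1-\gamma^2}\,G_j'.$$
Thus $s=\mathbb E[h(\widetilde G)\mid G]$, the event $E$ is determined by $G$, and the conditional version of the expectation in (7) is $\mathbb E[\mathbb 1_Eh(G)]$.

Let $\beta$ be the conditional probability of $E$, which we may take to be positive. Lemma 2 gives
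$$t\beta\ge\mathbb E[\mathbb 1_Eh(\widetilde G)]\ge\big(\beta\,\mathbb Eh^{1-\gamma}\big)^{1/(1-\gamma)}.$$
Hence $\mathbb Eh\le\mathbb Eh^{1-\gamma}\le t^{1-\gamma}\beta^{-\gamma}$, and
$$\mathbb E[\mathbb 1_Eh(G)]\le\min\{\beta,\ t^{1-\gamma}\beta^{-\gamma}\}\le t^{(1-\gamma)/(1+\gamma)}\le t^{1-2\gamma}.$$
Substituting into (7) and (6) proves the claim.

*Proof for local protocols.* Relative to the data set $(u_0,\dots,u_0)$, the likelihood of $T_k$ factorizes as $\prod_i\ell_{i,k}(U_i)$, with $e^{-\varepsilon_0}\le\ell_{i,k}\le e^{\varepsilon_0}$. The factor $\ell_{i,k}$ depends only on $T_{k-1}$ and the $k$th message of individual $i$. Choose $i$ uniformly, draw this message given $T_{k-1}$ as if $U_i=u_0$, and set $f=e^{-\varepsilon_0}\ell_{i,k}$.

The likelihood ratio of $T_k^P$ to $T_k^Q$ is $\prod_iP\ell_{i,k}/Q\ell_{i,k}$. Therefore
$$\mathrm{TV}(T_k^P,T_k^Q)\le\mathbb E_Q\min\Big\{1,\ \sum_i\frac{|(P-Q)\ell_{i,k}|}{Q\ell_{i,k}}\Big\}.$$
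Under $Q$ and given $T_{k-1}$, the message of individual $i$ has density $Q\ell_{i,k}/Q\ell_{i,k-1}$ relative to its law under $u_0$. The conditional mean of the sum is thus at most $ne^{2\varepsilon_0}s$. Splitting on $\{s>t\}$ completes the proof. ∎

## Appendix C: Lower bounds for Huber regression

### C.1 Proof of Theorem 2

*Construction.* Fix a smooth function $\chi$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Fix a smooth $H$ with $H(u+2)=-H(u)$ and $H=-1/8$ on $[1/2,3/2]$. Then $H(u)=\sum_{l\text{ odd}}c_le^{i\pi lu/2}$, with $\sum l^2|c_l|<\infty$.

For a constant $C_0\ge1$ specified below, let $\Gamma$ be the least integer with $\Gamma\ge64C_0J$ and $\Gamma\equiv1\pmod4$. Put
$$\omega_j=\Gamma^{2^j-j-1},\qquad\delta_j=2/\omega_{j+1}.$$
Then $\omega_1=1$, $\omega_j\equiv1\pmod 4$ and $\omega_{j+1}=\Gamma^j\omega_j^2$.

Let the $v_j$ be independent and uniform on $\mathcal V=\{v\in\mathbb Z_{\ge0}^p:\|v\|_1\le J\}$, which has $\binom{p+J}{J}\ge n^3$ elements. Set $\vartheta_k=\sum_{j\le k}\delta_jv_j$ and
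$$g_j(x,y)=\delta_j\,(v_j^\top x)\,\chi(y)\,H\big(\omega_j(y-\vartheta_{j-1}^\top x)\big).$$
Under $P_k$, let $x$ be uniform on $[-1,1]^p$, and let $y$ have conditional density
$$\tfrac18\mathbb 1\{|y|\le4\}+\sum_{j\le k}\partial_y^2g_j(x,y).$$

Expand $H$ in its Fourier series. The supremum norms of the resulting terms of $\partial_y^2g_j$ sum to at most $C_0J\delta_j\omega_j^2=2C_0J\Gamma^{-j}$, where $C_0$ depends only on $\chi$ and $H$. These bounds sum over $j$ to at most $1/16$. Each $\partial_y^2g_j$ integrates to zero in $y$. We have therefore defined a density, with values in $[1/16,3/16]$ on $[-4,4]$.

*The model is correctly specified.* For $j\le k$,
$$\omega_j\|\vartheta_k-\vartheta_{j-1}\|_1\le2J\omega_j\delta_j\le4J/\Gamma\le1/2.\tag{8}$$
In particular $\|\vartheta_k\|_1\le1/2$. Put $t=\vartheta_k^\top x$. Integration by parts, (8) and the choice of $H$ give
$$\int\psi(y-t)\,\partial_y^2g_j\,dy=g_j(x,t-1)-g_j(x,t+1)=\tfrac14\delta_jv_j^\top x.$$
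These terms sum to $t/4$, while $\frac18\int_{-4}^4\psi(y-t)\,dy=-t/4$. Thus Condition 2 holds with $\theta_0=\vartheta_k$. The uniform design satisfies Condition 1, so $P_k\in\mathcal H$.

*The increments are hidden.* Condition on all $v_j$ with $j\ne k$. Since $\omega_{k+1}\delta_k=2$,
$$\partial_y^2g_{k+1}(x,y)=\sum_{l\text{ odd}}b_l(x,y)\,e^{-i\pi l\,v_k^\top x}.$$
Here the $b_l$ do not depend on $v_k$, vanish for $|y|>4$, and satisfy $\sum_l\|b_l\|_\infty\le1/16$.

For each odd $l$, the functions $e^{-i\pi lv^\top x}$, $v\in\mathcal V$, are orthonormal. Given $f:\mathcal U\to[0,1]$, apply Bessel's inequality to $x\mapsto\int fb_l\,dy$. Summing over $l$,
$$\mathbb E_{v_k}|P_{k+1}f-P_kf|\le|\mathcal V|^{-1/2}\sum_l8\|b_l\|_\infty\le n^{-3/2}.$$
This is (5), with $\varepsilon=1/2$. The candidates for $\vartheta_{K+1}$ are $\delta_{K+1}$-separated, and $\delta_{K+1}/2\ge\Gamma^{-2^{K+2}}$. Proposition 1 proves the theorem. ∎

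### C.2 Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, define
$$\Lambda=\frac{\log n}{p}+\log(2a).\tag{9}$$
The ratio $\log n/\Lambda$ is within a factor of two of $\min\{p,\log n/\log(2a)\}$. We claim that $\log J\le C\Lambda$.

If $j=\lceil6a\rceil\le\sqrt p$, then $\binom{p+j}{j}\ge(p/j)^j\ge n^3$, so $J\le j$. Otherwise $p<49a^2$, and $\log n=a\log p$ gives $\log\log n\le C\log(2a)$. Put $d=\min\{p,\lceil\log n\rceil\}$. Counting the vectors in $\{0,\dots,\lceil n^{3/d}\rceil\}^d$ shows that $J\le d\lceil n^{3/d}\rceil$. The claim follows in both cases.

Since $C_*\sqrt{p/n}\le n^{-1/7}$, Theorem 2 now forces $2^{K^*}\ge c\log n/\Lambda$. ∎

## Appendix D: Proof of Theorem 4

### D.1 Main argument

Expectations over $z\in\{\pm1\}^p$ are uniform. Call a function $F$ *$\theta$-balanced* if $F(z)=e^{\theta^\top z}F(-z)$ for all $z$. Such functions form a linear space.

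Suppose $F$ is a $\theta$-balanced density with values in $[1/2,3/2]$, and $\|\theta\|_1\le1$. Draw $z$ from $F$, draw an independent uniform sign $y$, and put $x=yz$. Then
$$\mathbb P(y\mid x)=\frac{F(yx)}{F(x)+F(-x)}=\sigma(y\theta^\top x).$$
The design density is $\{F(x)+F(-x)\}/2\in[1/2,3/2]$, so this distribution belongs to $\mathcal G_1$. We construct densities $F_k$ and let $P_k$ be the corresponding distributions.

Put $N=2m+1$ and $q=2m-1$. Draw disjoint $N$-element sets $A_1,\dots,A_{K+1}\subset\{1,\dots,p\}$, each uniformly among the unused coordinates. They play the role of the $v_k$. For a small constant $\eta$, let
$$\delta_1=\eta,\qquad\delta_{k+1}=\eta^k\delta_k^q,\qquad\vartheta_k=\sum_{j\le k}\delta_j\mathbb 1_{A_j},\qquad s_k=\sum_{i\in A_k}z_i.$$
Then $\|\vartheta_k\|_1\le2N\eta\le1$. Start with $F_0=1$ and $F_1=1+\tanh(\delta_1s_1/2)$.

*The inductive step.* Suppose $F_k$ is a $\vartheta_k$-balanced density that depends only on $s_1,\dots,s_k$ and has values in $[1/2,3/2]$. Say that a function has *order $j$* if it is orthogonal to $1,s_k,\dots,s_k^{j-1}$ for each fixed value of the coordinates outside $A_k$.

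Apply Lemma 4 below with $A=A_k$ and $\theta=\vartheta_{k+1}$. It provides balanced corrections $\mathcal C_jD$ such that $D-\mathcal C_jD$ has order $j$. Write $t=\delta_{k+1}s_{k+1}$, and define
$$D_0=F_k\tanh(t/2),\qquad D_1=D_0-\mathcal C_mD_0.$$
Let $\bar D$ be the average of $D_1$ over the coordinates in $A_{k+1}$, and set
$$D=(D_1-\bar D)+(\bar D-\mathcal C_{m+1}\bar D),\qquad F_{k+1}=F_k+D.\tag{10}$$
Then
$$F_{k+1}=F_k\{1+\tanh(t/2)\}-\mathcal C_mD_0-\mathcal C_{m+1}\bar D$$
is $\vartheta_{k+1}$-balanced and depends only on $s_1,\dots,s_{k+1}$. It has mean one, since $D$ has order $m$.

Lemma 4 gives $\|D_1\|_\infty\le C\delta_{k+1}\delta_k^{-q}=C\eta^k$. To bound $\bar D$, let $u_0=L_m(e^{-\vartheta_k^\top z/2}F_k)$, in the notation of that lemma. This function does not involve the coordinates in $A_{k+1}$, and $\|u_0\|_\infty\le C\delta_k^{-q}$. By linearity,
$$\mathcal C_mD_0(z)=e^{\vartheta_k^\top z/2}\tanh(t/2)\,\{u_0(z)-e^tu_0(-z)\}.$$
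We have $\mathbb E\tanh(t/2)=0$ and $|\mathbb E[e^t\tanh(t/2)]|\le C\delta_{k+1}^2$. Hence $\|\bar D\|_\infty\le C\delta_{k+1}^2\delta_k^{-q}$.

The function $\bar D$ has order $m$, and $m+1\le q$. A second use of Lemma 4 therefore gives
$$\|\mathcal C_{m+1}\bar D\|_\infty\le C\delta_k^{-(m+1)}\delta_{k+1}^2\delta_k^{-q}\le C\eta^{2k}.$$
Thus $\|D\|_\infty\le C\eta^k$, with $C$ depending only on $m$. For small $\eta$, these bounds and $\|F_1-1\|_\infty$ sum to at most $1/2$. This completes the induction.

*The increments are hidden.* Expand $D$ in the orthonormal basis $z_S=\prod_{i\in S}z_i$. For $S\subseteq A_k$, the conditional mean $\mathbb E[z_S\mid s_k]$ is a polynomial in $s_k$ of degree at most $|S|$. So a function of $s_1,\dots,s_{k+1}$ with order $j$ involves only sets with $|S\cap A_k|\ge j$.

The first bracket in (10) has order $m$ and averages to zero over $A_{k+1}$. The second has order $m+1$. Therefore $\widehat D(S)\ne0$ requires that $S\setminus(A_1\cup\dots\cup A_{k-1})$ have at least $m+1$ elements, all in $A_k\cup A_{k+1}$. At least $p/2$ coordinates remain unused. For fixed $S$ and given $A_1,\dots,A_{k-1}$, this event therefore has probability at most $(4N/p)^{m+1}$.

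Given $f:\mathcal U\to[0,1]$, put $g(z)=\{f(z,1)+f(-z,-1)\}/2$. Then $P_{k+1}f-P_kf=\sum_S\widehat D(S)\widehat g(S)$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\mathbb E\big[(P_{k+1}f-P_kf)^2\mid A_1,\dots,A_{k-1}\big]\le(4N/p)^{m+1}\sum_S\widehat g(S)^2\le(4N/p)^{m+1}.$$
Since $n\le p^{(m+1)/2-\varepsilon}$, this implies (5) with a smaller fixed $\varepsilon$.

Finally, the candidates for $\vartheta_{K+1}$ are $\delta_{K+1}$-separated, and
$$\log_\eta\delta_{K+1}=q^K\Big(1+\sum_{k\le K}kq^{-k}\Big)\le2q^K.$$
Proposition 1 proves the theorem. ∎

### D.2 Supporting lemma

**Lemma 4.** *Let $|A|=N=2m+1$ and $s=\sum_{i\in A}z_i$, and define order with respect to $s$. Suppose $\|\theta\|_1\le1$ and $\theta_i=\delta>0$ for $i\in A$. For $1\le j\le m+1$ there is a linear map $L_j$ on functions of $s$, depending only on $\delta,j,N$, with the following property.*

*Let $D$ depend on the coordinates in $A$ only through $s$. Put $u=L_j(e^{-\theta^\top z/2}D)$, with the other coordinates held fixed, and*
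$$\mathcal C_jD(z)=e^{\theta^\top z/2}\{u(z)+u(-z)\}.$$
*Then $\mathcal C_jD$ is $\theta$-balanced and $D-\mathcal C_jD$ has order $j$. If $D$ has order $l$, where $0\le l<j$, then*
$$\|u\|_\infty+\|\mathcal C_jD\|_\infty\le C\delta^{-(2j-1-l)}\|D\|_\infty.$$

*Proof.* Identify a function $g$ of $s$ with the polynomial $R_g(\zeta)=\mathbb E[g(s)\zeta^{(s+N)/2}]$. This is a linear bijection onto the polynomials of degree at most $N$, and it preserves norms up to constants depending on $N$. The function $e^{\pm\delta s/2}g$ has order $j$ exactly when $R_g$ has a zero of multiplicity at least $j$ at $e^{\pm\delta}$.

Define $u=L_jg$ by $R_u(\zeta)=(\zeta-e^{-\delta})^j\,T(\zeta)$. Here $T$ is the Taylor polynomial of degree $j-1$, at $e^\delta$, of $R_g(\zeta)(\zeta-e^{-\delta})^{-j}$. The degree of $R_u$ is at most $2j-1\le N$.

Take $g=e^{-\theta^\top z/2}D$. The polynomial $R_g-R_u$ has a $j$-fold zero at $e^\delta$, so $D-e^{\theta^\top z/2}u(z)$ has order $j$. The polynomial $R_u$ has a $j$-fold zero at $e^{-\delta}$, for every value of the other coordinates. Substituting $z\mapsto-z$ shows that $e^{\theta^\top z/2}u(-z)$ also has order $j$. Hence $D-\mathcal C_jD$ has order $j$. Balance holds because $u(z)+u(-z)$ is even.

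If $D$ has order $l$, then $R_g$ has an $l$-fold zero at $e^\delta$. By Leibniz's rule, the coefficients of $T$ involve at most $j-1-l$ derivatives of $(\zeta-e^{-\delta})^{-j}$. Since $e^\delta-e^{-\delta}\ge2\delta$, the bound follows. ∎

## Appendix E: Proofs for the algorithms

### E.1 Proof of Theorem 1

Define $\Lambda$ by (9), and let $C_1$ be as in Lemma 7. Use Lemma 8(ii) if $\Lambda$ exceeds a large constant, and Lemma 8(i) otherwise. In both cases, $O(1)$ rounds give an error of at most $e^{-\lambda}/C_1$, for some $\lambda$ with $\max\{1,c\Lambda\}\le\lambda\le\log n$. Lemma 7 then gives (1) after $\log_2(\log n/\Lambda)+O(1)$ steps. ∎

### E.2 Proof of Theorem 3

Work on the event of Lemma 6. The population version of the objective in (4) is
$$\mathcal P_\theta(\delta)=\mathbb E\big[\sigma(-yx^\top\theta)\,\Pi_m(-yx^\top\delta)\big].$$
On the feasible set, the two objectives differ by at most $n^{-c}$. Indeed, Lemma 6 controls the sampling error. On $\Theta_2$, the noise contributes at most $CB^{m+1}\log n/n$. On $\Theta_1$, we have $\|\delta\|_1\le2$, and the entrywise bound gives $CB^m\log n/n$. Each is at most $n^{-c}$ under the respective assumption.

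By (3), the Hessian
$$\nabla^2\mathcal P_\theta(\delta)=\mathbb E\big[\sigma(-yx^\top\theta)\,\pi_m'(-yx^\top\delta)\,xx^\top\big]$$
equals $\nabla^2\mathcal L(\theta_0)\succeq cI$ at $(\theta,\delta)=(\theta_0,0)$. By Condition 1, it is $C$-Lipschitz in $(\theta,\delta)$ for $\|\delta\|\le1$. We can thus choose $r_0$ so that $\mathcal P_\theta$ is $c$-strongly convex on $\{\|\delta\|\le r_0\}$ whenever $\Delta=\theta_0-\theta$ satisfies $\|\Delta\|\le r_0$.

Put $t=x^\top\theta$ and $s=x^\top\Delta$. Averaging over $y$ gives $\nabla\mathcal P_\theta(\Delta)=-\mathbb E[xR]$, where
$$\begin{aligned}R&=\sigma(t+s)\sigma(-t)\pi_m(-s)-\sigma(-t-s)\sigma(t)\pi_m(s)\\&=\sigma(-t-s)\sigma(t)\{e^s\pi_m(-s)-\pi_m(s)\}.\end{aligned}$$
We have $|R|\le C|s|^{2m-1}$, by the first line for $|s|>1$ and by the second line and (3) otherwise. Condition 1 gives $\|\nabla\mathcal P_\theta(\Delta)\|\le C\|\Delta\|^{2m-1}$.

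The point $\Delta$ is feasible in (4). By strong convexity, the minimizer $\hat\delta$ satisfies
$$c\|\hat\delta-\Delta\|^2\le2n^{-c}+C\|\Delta\|^{2m-1}\|\hat\delta-\Delta\|.$$
The errors $e_k$ of successive iterates therefore obey $e_{k+1}\le C_2\max\{e_k^{2m-1},n^{-c}\}$, for some $C_2\ge1$ and a smaller $c$.

By Lemma 8(i), we may start with $e_0\le\min\{r_0,1/(3C_2)\}$. Induction then gives
$$C_2e_k\le\max\big\{\exp(-(2m-1)^k),\ C_2^2n^{-c}\big\}.$$
After the stated number of steps, the error is at most $Cn^{-c}$. Lemma 7, with $\lambda$ proportional to $\log n$, completes the proof. ∎

### E.3 Supporting lemmas

Throughout this subsection, $n\ge p^{3/2+\varepsilon}$.

**Lemma 5.** *In both models, $\nabla\mathcal L(\theta_0)=0$ and $\nabla^2\mathcal L(\theta_0)\succeq cI$. The gradient and Hessian of $\mathcal L$ have norm at most $C$, and the Hessian is $C$-Lipschitz. Moreover, $\mathcal L(\theta)-\mathcal L(\theta_0)\ge c\|\theta-\theta_0\|^2$ on $\Theta$.*

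*Proof.* The gradient vanishes at $\theta_0$ by Condition 2 or 3. The Hessian is $\mathbb E[xx^\top\mathbb E(\rho''_\theta\mid x)]$. The conditional mean lies in $[0,1]$ and is $2b$-Lipschitz in $x^\top\theta$. Condition 1 gives the upper and Lipschitz bounds.

At $\theta_0$, the conditional mean is at least $2/b$ in the Huber model. In the logistic model, it is at least $\sigma'(T)$ on $\{|x^\top\theta_0|\le T\}$. For a large constant $T$, the Cauchy–Schwarz inequality shows that the complement contributes at most $1/(2b)$ to $\mathbb E(u^\top x)^2$. This proves the lower bound on the Hessian. Quadratic growth follows near $\theta_0$, and extends to the bounded set $\Theta$ by convexity. ∎

**Lemma 6.** *Let $m\ge2$ and $n\ge p^{m/2+\varepsilon}$. With probability $1-o(1)$, the following hold for all $\theta\in\Theta\cap n^{-2}\mathbb Z^p$ and $j\le m$.*

1. *No record has $\|x_i\|>B$.*
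2. *For each weight $w$ among $\rho'_\theta$, $\rho''_\theta$ and, in the logistic model, $w_{\theta,j}$, the sample and population means of $wx^{\otimes j}$ differ by at most $n^{-c}$ in norm.*
3. *$\|\nabla\mathcal L_n(\theta)-\nabla\mathcal L(\theta)-\nabla\mathcal L_n(\theta_0)\|\le n^{-c}\|\theta-\theta_0\|$.*
4. *The noise in each released $\widetilde M_j$ has entries at most $CB^j\log n/n$ in absolute value, and norm at most $CB^{j+1}\log n/n$.*

*Proof.* The norm of a $j$-tensor is at most twice its maximum absolute value over $j$-tuples from a $1/(2j)$-net of the sphere. There are at most $e^{Cp}$ such tuples. Claims 1 and 4 follow from sub-Gaussian tails and a union bound.

The grid has at most $e^{Cp\log n}$ points. Claim 2 follows from Lemma 1 with $t=Cp\log n$. So does claim 3, since $|\rho'_\theta-\rho'_{\theta_0}|\le|x^\top(\theta-\theta_0)|$. ∎

**Lemma 7.** *There is a constant $C_1$ with the following property. Let $1\le\lambda\le\log n$, and suppose the starting point has error at most $e^{-\lambda}/C_1$ with probability $1-o(1)$. Then $\log_2(\log n/\lambda)+O(1)$ steps (2) give (1).*

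*Proof.* Put $g=\nabla\mathcal L_n(\theta_0)$, $H_0=\nabla^2\mathcal L(\theta_0)$ and $\nu=B^2\log n/n=o(\sqrt{p/n})$. Use Lemma 5, and Lemma 6 with $m=2$. At an iterate with error $r$, the noisy Hessian is $H_0+O(r+n^{-c})$, and the noisy gradient is $H_0(\theta-\theta_0)+g+O(r^2+n^{-c}r+\nu)$. For $r$ below a small constant, it follows that
$$\theta^+-\theta_0=-H_0^{-1}g+O\big((r+n^{-c})(r+\|g\|)+\nu\big).\tag{11}$$
Projection does not increase the error, and rounding adds at most $1/n\le\nu$. The next error is therefore at most $C_1\max\{r^2,\ n^{-c}r,\ \|g\|+\nu\}$.

Decreasing $c$ if necessary, we have $\|g\|+\nu\le n^{-c}$ with probability $1-o(1)$. After $\lceil\log_2(\log n/\lambda)\rceil$ steps, the error is at most $Cn^{-c}$. After $O(1)$ more, it is at most $C(\|g\|+\nu)$. One further application of (11) gives (1). ∎

**Lemma 8.** *The following hold with probability $1-o(1)$.*

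*(i) In both models, for each fixed $r>0$, a constant number of noisy gradient steps gives error at most $r$.*

*(ii) In the Huber model, if $\Lambda$ exceeds a large constant, one round gives error at most $Ce^{-\Lambda/16}$.*

*Proof.* (i) Run $T$ steps of projected gradient descent from zero, with step size $T^{-1/2}$, and average the iterates. The rounding errors are $o(1)$, and by Lemma 6 so are the gradient errors. Convexity gives
$$2T^{-1/2}\{\mathcal L(\theta^{(k)})-\mathcal L(\theta_0)\}\le\|\theta^{(k)}-\theta_0\|^2-\|\theta^{(k+1)}-\theta_0\|^2+C/T+o(1).$$
Summing, the average has excess risk at most $C/\sqrt T+o(1)$. Take $T$ large and apply Lemma 5.

(ii) One of the two terms in (9) is at least $\Lambda/2$.

Suppose it is $\log n/p$. Put $\zeta=n^{-1/(2p)}\le1/3$, and choose a $3\zeta$-net of $\Theta_2$ with at most $\sqrt n$ points. Release $\mathcal L_n$ on the net as one vector, omitting records with $\|x_i\|>B$ and using budget $\mu^2/\log n$. Each summand has norm at most $Bn^{1/4}$. By Lemma 1 and Gaussian tails, all released values are within $n^{-1/4}$ of $\mathcal L$. The minimizer over the net has excess risk at most $C\zeta^2+2n^{-1/4}$. By Lemma 5, its error is at most $Cn^{-1/(8p)}$.

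Suppose instead that it is $\log(2a)$. Put $d=\lfloor\sqrt a\rfloor$ and $R=C'\sqrt d$, with $C'$ large. The function $g_y(t)=\rho(y,t)-\rho(y,0)$ is $1$-Lipschitz. Jackson's theorem gives a polynomial $q_y$ of degree at most $d$, depending linearly on $g_y$, with $|q_y-g_y|\le CR/d$ on $[-R,R]$.

Expansion in Chebyshev polynomials shows that the absolute coefficients of $t\mapsto q_y(Rt)$ sum to at most $CR3^d$. Hence $|q_y(t)-g_y(t)|\le CR(3|t|/R)^d$ for $|t|>R$. By Condition 1,
$$\sup_{\theta\in\Theta_2}|\mathbb Eq_y(x^\top\theta)-\mathcal L(\theta)|\le CR/d+CR(3b\sqrt d/R)^d\le C/\sqrt d.$$

Release the nonconstant coefficient tensors of $\theta\mapsto\mathbb Eq_y(x^\top\theta)$ as $d$ rescaled noisy moments. Since $\mathbb E\|x\|^{2j}\le(2b^2jp)^j$, the sampling errors and noises have total expected Frobenius norm at most $(Cp\log n)^{2d}/\sqrt n$. For large $a$ this is at most $n^{-1/3}$, because
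$$d\log(Cp\log n)\le\log n/\sqrt a+o(\log n).$$
By Markov's inequality, the minimizer of the noisy polynomial over $\Theta_2$ has excess risk at most $C/\sqrt d$ with probability $1-o(1)$. By Lemma 5, its error is at most $Ca^{-1/8}$. ∎
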